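\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\title{The Optimal Amount of Smoothing for M-Estimators\\ in Broken Plane Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least squares criterion for two intersecting hyperplanes in $\R^d$ is not differentiable, and a common remedy is to smooth it on a scale $\mu$. Hahn, Banerjee and Sen retain $\sqrt n$ consistency and efficiency by taking $\mu=o(n^{-1/2})$. We determine how large $\mu$ can be if the criterion may be any sum of per-observation losses which, once normalized, have gradients of order one with Lipschitz constants of order $1/\mu$. Let the design have an unknown compactly supported density of smoothness $s$, and let the errors be Gaussian with unknown variance. Then the best worst case error of such an estimator is of exact order $n^{-1/2}+\mu^{s+2}$. For $s\ge0$, the best root mean squared error averaged over the true parameter is of exact order $n^{-1/2}+\mu^{s+(d+3)/2}$. A signed combination of finitely many entropy smoothed criteria attains both rates. In particular, no loss in this class improves on the order $\mu=n^{-1/2}$ if the density is only known to be integrable. For a bounded density, efficiency at almost every parameter survives smoothing almost as coarse as $n^{-1/(d+3)}$.
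\end{abstract}

\section{Introduction}
\label{sec:intro}
Consider i.i.d.\ observations $\{(X_i,Y_i)\}_{i=1}^n$ from the broken plane model
\begin{equation}\label{eq:model}
Y=g_\theta(X)+\epsilon,\qquad g_\theta(x)=v+a^\top x+|u_\theta(x)|,\qquad u_\theta(x)=b^\top x-\tau,
\end{equation}
where $X$ lies in the closed unit ball $\X\subset\R^d$ and $\theta=(a,b,v,\tau)\in\R^{2d+2}$. This is the maximum of two affine functions, written in terms of their mean and half their difference. We call the hyperplane $\{u_\theta=0\}$ the \emph{kink}.

To make quasi-Newton methods applicable, \citet{HBS} replace $g_\theta$ by a smooth approximation in the sense of \citet{Nesterov}. With the entropy prox function their criterion is
\begin{equation}\label{eq:entropy}
M_n^\mu(\theta)=\frac1n\sum_{i=1}^n\big(Y_i-g^\mu_\theta(X_i)\big)^2,\qquad
g_\theta^\mu(x)=v+a^\top x+\mu\log\cosh\frac{u_\theta(x)}{\mu}.
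\end{equation}
Their main theorem states that its minimizer has the limit law of the least squares estimator (LSE) if $\mu=o(n^{-1/2})$. The summands then have curvature of larger order than $\sqrt n$, and so little smoothness is left.

This article asks how much smoother the criterion can be made. We allow every M-estimator
\begin{equation}\label{eq:Mest}
\hat\theta_n\in\arg\min_{\theta\in\Theta}\ \frac1n\sum_{i=1}^n m_\theta(X_i,Y_i)
\end{equation}
whose loss $m$ is smooth in $\theta$ on the scale $\mu$. The loss may depend on $n$, may be irregular in $(x,y)$, and need not come from an approximation of $g_\theta$. Two examples show what this freedom allows.

\begin{example}\label{ex:three}
For $d=1$ and a Lipschitz design density, the criterion $\frac13(8M_n^\mu-6M_n^{2\mu}+M_n^{4\mu})$ gives the limit law of the LSE as soon as $\mu=o(n^{-1/6})$. This is a special case of Theorem~\ref{thm:upper}.
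\end{example}

\begin{example}\label{ex:known}
Suppose that the errors are Gaussian and their variance $\sigma^2$ is known. The loss
$$m_\theta(x,y)=u_\theta(x)^2\big\{(y-g_\theta(x))^2-\sigma^2\big\}$$
is twice continuously differentiable in $\theta$ and has no smoothing parameter at all. Its minimizer is nevertheless $\sqrt n$ consistent (Section~\ref{sec:scope}).
\end{example}

By Example~\ref{ex:known}, a lower bound for all losses cannot follow merely from the difficulty of approximating $|u|$ by smooth functions. It also has to exclude losses that give no weight to the observations near the kink.

Our results are as follows. The index $s\ge-1$ measures the regularity of the unknown design density: it is H\"older of order $s$ if $s>0$, bounded if $s=0$, and in $L^{-1/s}$ if $s<0$. The lower bounds hold for Gaussian errors of unknown variance, and for losses subject to a growth condition and a normalization of scale (Assumption~\ref{as:loss}).
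\begin{enumerate}
\item Every such M-estimator has worst case error at least of order $n^{-1/2}+\mu^{s+2}$ (Theorem~\ref{thm:worst}). Thus uniform $\sqrt n$ consistency requires $\mu=O(n^{-1/(2s+4)})$. If the normalization holds for every smooth design, coarser smoothing also destroys $\sqrt n$ consistency at a generic fixed distribution (Theorem~\ref{thm:generic}). The case $s=-1$ shows that the exponent $1/2$ of \citet{HBS} cannot be improved under their moment assumptions.

\item For $s\ge0$, the mean squared error averaged over $\theta$ is at least of order $n^{-1}+\mu^{2s+d+3}$ for some design and variance (Theorem~\ref{thm:average}). The critical scale becomes $n^{-1/(2s+d+3)}$, which grows with the dimension.

\item A signed combination of the criteria $M_n^\mu,M_n^{2\mu},M_n^{4\mu},\dots$ attains both bounds. It has the limit law of the LSE if $\mu=o(n^{-1/(2s+4)})$, and at almost every $\theta$ if $\mu$ is dyadic and polynomially smaller than $n^{-1/(2s+d+3)}$ (Theorem~\ref{thm:upper}). In contrast, no single prox function gets past $n^{-1/4}$ (Lemma~\ref{lem:prox}).
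\end{enumerate}

Smoothing a kink goes back to \citet{BaconWatts} and \citet{TishlerZang}. For a kink in one covariate, \citet{ZhouLiang} and \citet{Das} prove asymptotic normality of smoothed estimators. Together with \citet{HBS}, these are the works closest to ours. Discontinuous models are smoothed by \citet{Horowitz}, \citet{SeoLinton} and \citet{Mukherjee}, while \citet{Ghosh} and \citet{KanjLee} analyze algorithms for unsmoothed piecewise affine regression. Each of these articles studies particular criteria. We know of no earlier lower bound for \eqref{eq:model} that covers arbitrary smooth losses.

Several ideas in the proofs have precedents. Combining bandwidths to cancel bias is Richardson extrapolation. It was used for kernel estimators by \citet{SchucanySommers}, and for the minimizers of Nesterov smoothed problems by \citet{Bach}. The dependence on $d$ reflects the classical gain of $(d-1)/2$ derivatives under the Radon transform \citep{Natterer}. Our lower bounds start from the envelope theorem, which imposes an integrability condition on consistent losses. For exactly consistent losses this principle appears in \citet{Savage} and \citet{Osband}, and it is the cyclic monotonicity of \citet{Rochet}. \citet{DFZ} use it to separate M-estimators from Z-estimators. We need a quantitative finite sample form of it, localized to slabs thinner than $\mu$.

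Section~\ref{sec:losses} defines the class of losses and examines the choice of prox function. Section~\ref{sec:criterion} constructs the extrapolated criterion. Section~\ref{sec:results} states the lower and upper bounds and discusses their scope. The proofs of the theorems make up the appendix.

\section{Smooth losses for the broken plane model}
\label{sec:losses}

\subsection{The class of losses}
We write $|\cdot|$ for the Euclidean norm and $e$ for the unit vector in the coordinate $v$. Thus $\theta+te$ raises both planes by $t$.

\begin{assumption}[Parameter space]\label{as:theta}
The parameter space is $\Theta=\A\times[-10,10]\times[-1,1]$, where $\A\subset\R^{2d}$ is a closed ball of positive radius whose points $(a,b)$ satisfy $0<|b|\le1$. The true parameter lies in $\Theta_\eta=\{\theta\in\Theta:|\tau|\le(1-\eta)|b|\}$ for some $\eta\in(0,1/4]$.
\end{assumption}

The condition on $\A$ fixes the order of the two planes. For $\theta\in\Theta_\eta$ the kink meets the interior of $\X$.

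For a function $f$ on $\R^d$ that vanishes outside $\X$, let $\|f\|_{(s)}$ be its $L^{-1/s}$ norm if $-1\le s<0$ and its $L^\infty$ norm if $s=0$. For $s>0$ let it be the H\"older norm on $\R^d$. This bounds the derivatives up to order $\lceil s\rceil-1$, and the H\"older constants with exponent $s-\lceil s\rceil+1$ of the highest of them.

\begin{assumption}[Design]\label{as:design}
Fix $s\ge-1$ and a density $f_0$ on $\X$ with $\|f_0\|_{(s)}<\infty$ that is continuous and positive in the interior of $\X$. The density of $X$ belongs to
$$\F_s=\{f\text{ a density on }\X:\ f\ge f_0/2,\ \|f-f_0\|_{(s)}\le1\}.$$
\end{assumption}

Let $P_{\theta,f,\sigma}$ be the law of $(X,Y)$ in \eqref{eq:model} when $X\sim f$ and $\epsilon\sim N(0,\sigma^2)$ is independent of $X$. Throughout, $\sigma\in[1/2,2]$. We extend this notation linearly to all integrable $f$, and we put
\begin{equation}\label{eq:D}
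D_{f,\sigma}(\theta,\theta')=P_{\theta,f,\sigma}(m_{\theta'}-m_\theta)+P_{\theta',f,\sigma}(m_\theta-m_{\theta'}).
\end{equation}
This is the sum of the two excess risks incurred by mistaking either parameter for the other.

\begin{assumption}[Loss]\label{as:loss}
Let $K\ge1$ and $\mu\in(0,1]$. The function $m_\theta(x,y)$ is measurable in $(x,y)$ and differentiable in $\theta\in\Theta$, and
\begin{itemize}
\item[(i)] $|\nabla m_\theta(x,y)|\le K(1+|y|)^K$;
\item[(ii)] $|\nabla m_\theta(x,y)-\nabla m_{\theta'}(x,y)|\le K(1+|y|)^K\,|\theta-\theta'|/\mu$;
\item[(iii)] $D_{f_0,1}(\theta,\theta+e)\ge1$ whenever $v=0$ and $|\tau|\le|b|/2$.
\end{itemize}
\end{assumption}

Condition (ii) defines the scale of smoothing. Some normalization such as (iii) is unavoidable, since multiplying a loss by a small constant reduces its curvature without changing its minimizer. Condition (iii) asks only that the expected loss notices a unit shift of the whole regression function. It says nothing about the observations near the kink. The summands of \eqref{eq:entropy} satisfy Assumption~\ref{as:loss} with a constant $K$ that does not depend on $\mu$, and for them $D_{f,\sigma}(\theta,\theta+te)=2t^2$ for every density $f$.

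\subsection{What the choice of prox function can achieve}
Identify the simplex of weights on the two planes with $[-1,1]$. A prox function $\rho$ then gives the approximation
\begin{equation}\label{eq:prox}
g^{\rho,\mu}_\theta(x)=v+a^\top x+\mu\, G\big(u_\theta(x)/\mu\big),\qquad G(t)=\max_{|p|\le1}\{pt-\rho(p)\}.
\end{equation}
We allow any continuous strictly convex $\rho$, of either sign, so that the approximation may be recentered.

\begin{lemma}\label{lem:prox}
Let $X\sim f_0$, let the errors be Gaussian, and let $\mu_n\to0$. For almost every $\theta_0\in\Theta_\eta$ the following holds. If the least squares estimator based on $g^{\rho,\mu_n}_\theta$ is $\sqrt n$ consistent at $\theta_0$, then $\mu_n=O(n^{-1/4})$. Unless $\rho(1)=\rho(-1)=0$, even $\mu_n=O(n^{-1/2})$.
\end{lemma}
\begin{proof}
Take $\theta_0$ in the interior of $\Theta$ and write $u=u_{\theta_0}(X)$. By the normal equation for $v$, the fitted residuals sum to zero with probability tending to one. Hence $\sqrt n$ consistency implies $\E(g^{\rho,\mu_n}_{\theta_0}-g_{\theta_0})(X)=O(n^{-1/2})$. This expectation equals
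$$-\mu_n\big\{\rho(1)\P(u>0)+\rho(-1)\P(u<0)\big\}+\mu_n\E\, G_0(u/\mu_n),$$
where $G_0(t)=G(t)-|t|+\rho(\sign t)$ is bounded, nonnegative for $t\ne0$, and vanishes at infinity. If $\rho(1)$ and $\rho(-1)$ are not both zero, the expression in braces vanishes for at most one $\tau$ for each $b$, while the last term is $o(\mu_n)$. If both are zero, then $G(0)>0$ by strict convexity, and the last term is at least a constant times $\mu_n^2$.
\end{proof}

The entropy prox function has $\rho(\pm1)=\log2$. The order $n^{-1/2}$ is therefore needed for the estimator \eqref{eq:entropy} itself, however smooth the design.

\section{An extrapolated criterion}
\label{sec:criterion}
Fix a positive integer $q>s+(d+1)/2$ and define $\alpha_0,\dots,\alpha_q$ by
$$\sum_{j=0}^q\alpha_jz^j=\prod_{i=1}^q\frac{2^i-z}{2^i-1}.$$
Then
\begin{equation}\label{eq:weights}
\sum_j\alpha_j=1,\qquad\sum_j\alpha_j2^{ij}=0\quad(i=1,\dots,q).
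\end{equation}
Our estimator is
\begin{equation}\label{eq:extrap}
\hat\theta_n^*\in\arg\min_{\theta\in\Theta}\ \sum_{j=0}^q\alpha_jM_n^{2^j\mu}(\theta).
\end{equation}
The algorithm of \citet{HBS} minimizes the criteria $M_n^{2^j\mu}$ one after another, whereas \eqref{eq:extrap} adds them up. Evaluating the new criterion or its gradient costs $q+1$ evaluations of theirs.

The corresponding loss is $m^*_\theta(x,y)=\sum_j\alpha_j(y-g_\theta^{2^j\mu}(x))^2$. It satisfies Assumption~\ref{as:loss} with $K$ depending only on $q$ and $\A$, again with $D_{f,\sigma}(\theta,\theta+te)=2t^2$. The accuracy of $\hat\theta_n^*$ is governed by the mean gradient of $m^*$ at the true parameter,
$$B_\mu(\theta,f)=2\sum_j\alpha_j\int\big(g_\theta^{2^j\mu}-g_\theta\big)\,\nabla g_\theta^{2^j\mu}\,f\,dx .$$

\begin{lemma}\label{lem:bias}
Uniformly in $f\in\F_s$ and $\mu\in(0,1]$,
$$\sup_{\theta\in\Theta}|B_\mu(\theta,f)|\le C\mu^{s+2},\qquad\text{and, if $s\ge0$,}\qquad
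\int_\Theta|B_\mu(\theta,f)|^2\,d\theta\le C\mu^{2s+d+3}.$$
For fixed $\theta$ and $f$ we also have $B_\mu(\theta,f)=o(\mu)$ as $\mu\to0$.
\end{lemma}
\begin{proof}
We have $g_\theta^\mu-g_\theta=\mu L(u_\theta/\mu)$ with $L(t)=\log(1+e^{-2|t|})-\log2$. Also $\nabla g^\mu_\theta=(x,\,x\tanh(u_\theta/\mu),\,1,\,-\tanh(u_\theta/\mu))$. Up to sign, each coordinate of $B_\mu$ is therefore of the form
\begin{equation}\label{eq:coord}
\mu\int\Psi\Big(\frac{b^\top x-\tau}{\mu}\Big)F(x)\,dx,\qquad \Psi(t)=2\sum_j\alpha_j2^jL_0(2^{-j}t),
\end{equation}
where $F$ is $f$ or $x_if$, and $L_0$ is $L$ or $L\tanh$. Since $\sum_j\alpha_j2^j=0$, we may add $\log2$, respectively $(\log 2)\sign t$, to $L_0$ without changing $\Psi$. After this $L_0$ decays exponentially, and hence so does $\Psi$. Moreover, by \eqref{eq:weights},
$$\int t^i\Psi(t)\,dt=2\sum_j\alpha_j2^{(i+2)j}\int t^iL_0(t)\,dt=0\qquad(0\le i\le q-2).$$

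The last claim of the lemma follows by dominated convergence. For $s\le0$ the first claim is H\"older's inequality. For $s>0$, write $x=x'+(\tau+\mu t)b/|b|^2$ with $x'\perp b$ and $|x'|\le1$, and expand $F$ in $t$ to degree $\lceil s\rceil-1\le q-2$. The polynomial part integrates to zero, the remainder is $O(|\mu t|^s)$, and the Jacobian is $\mu/|b|$. This proves the first claim.

For the second, note that the Fourier transform of $F$ satisfies $\int_{|\xi|\ge T}|\hat F|^2\le CT^{-2s}$ for all $T>0$. For $s=0$ this is Plancherel's theorem. For $s>0$, differences of order $k=\lceil s\rceil$ with step $y$ are $O(|y|^s)$ on a set of bounded volume and zero elsewhere. Hence $\int|e^{\mathrm i\xi^\top y}-1|^{2k}|\hat F|^2\,d\xi\le C|y|^{2s}$, and it remains to average over $|y|\le1/T$.

As a function of $\tau\in\R$, the expression \eqref{eq:coord} has a Fourier transform of modulus $\mu^2|\hat\Psi(\mu t)||\hat F(tb)|$. Since $|b|$ is bounded away from zero on $\A$, the integral of $|\hat F(tb)|^2$ over $\A$ is at most $C|t|^{-d-2s}$. By Plancherel's theorem, the square of \eqref{eq:coord} integrates over $\Theta$ to at most
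$$C\mu^4\int|\hat\Psi(\mu t)|^2|t|^{-d-2s}\,dt=C\mu^{2s+d+3}\int|\hat\Psi(t)|^2|t|^{-d-2s}\,dt .$$
The last integral is finite because $\Psi\in L^2$, $\hat\Psi(t)=O(|t|^{q-1})$ and $2q-1>d+2s$.
\end{proof}

\section{Statistical properties: lower bounds and their attainment}
\label{sec:results}
Assumptions~\ref{as:theta} and~\ref{as:design} are in force throughout, and $\hat\theta_n$ denotes any measurable minimizer in \eqref{eq:Mest}.

\subsection{Lower bounds for all smooth losses}
\label{sec:lower}

\begin{theorem}\label{thm:worst}
Let $s\ge-1$ and $K\ge1$. There are $\eta,c>0$, depending only on $d,s,K,\A,f_0$, such that for all $n\ge1$, all $\mu\in(0,1]$ and every loss satisfying Assumption~\ref{as:loss},
$$\sup_{\theta\in\Theta_\eta,\ f\in\F_s,\ \sigma\in[1/2,2]}\ \P_{\theta,f,\sigma}\Big(|\hat\theta_n-\theta|>c\,\big(n^{-1/2}+\mu^{s+2}\big)\Big)\ \ge\ \frac14 .$$
\end{theorem}

The designs used in the proof have a ridge parallel to the kink. When $d>1$, one design cannot have such a ridge for all directions $b$ at once. Averaging over the parameter therefore changes the exponent.

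\begin{theorem}\label{thm:average}
Let $s\ge0$ and $K\ge1$. There are $\eta,c>0$, depending only on $d,s,K,\A,f_0$, such that for all $n\ge1$, all $\mu\in(0,1]$ and every loss satisfying Assumption~\ref{as:loss},
$$\sup_{f\in\F_s,\ \sigma\in[1/2,2]}\ \int_{\Theta_\eta}\E_{\theta,f,\sigma}|\hat\theta_n-\theta|^2\,d\theta\ \ge\ c\,\big(n^{-1}+\mu^{2s+d+3}\big).$$
\end{theorem}

In these two theorems the unfavorable distribution may change with $n$. The next result concerns a fixed distribution, as does the theorem of \citet{HBS}. It replaces the normalization (iii) by a qualitative one for every smooth design.

\begin{theorem}\label{thm:generic}
Let $s\ge-1$ and $\eta\in(0,1/4]$. Let the loss used at sample size $n$ satisfy (i) and (ii) of Assumption~\ref{as:loss} with a fixed $K$ and $\mu=\mu_n$. Suppose that $\liminf_nD_{f,\sigma}(\theta,\theta+te)>0$ whenever $t>0$, $\theta$ and $\theta+te$ lie in $\Theta_\eta$, $\sigma\in[1/2,2]$, and $f$ is a smooth density with mass on both sides of the kink. If
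$$\limsup_{n\to\infty}\ \sqrt n\,\mu_n^{s+2}=\infty,$$
then the triples $(\theta,f,\sigma)$ for which $\hat\theta_n-\theta=O_P(n^{-1/2})$ form a meager subset of the complete metric space $\Theta_\eta\times(\F_s,\|\cdot\|_{(s)})\times[1/2,2]$.
\end{theorem}

The three proofs share one mechanism. Accuracy of the minimizer forces the loss of an observation at $x$ to depend on $\theta$ almost only through $g_\theta(x)$. The level sets of $\theta\mapsto g_\theta(x)$ have a corner where the kink passes through $x$. A gradient that is nearly orthogonal to both arms of the corner, and cannot turn quickly, must be small there. Because $\sigma$ is unknown, this smallness propagates along the level sets. The criterion then becomes flat, which contradicts the normalization.

\subsection{Results for the extrapolated criterion}
\label{sec:upper}
Off the kink, write $\dot g_\theta=(x,\,x\sign u_\theta,\,1,\,-\sign u_\theta)$.

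\begin{theorem}\label{thm:upper}
Let $s\ge-1$ and $\eta\in(0,1/4]$.
\begin{enumerate}
\item There is a constant $C$ such that for all $n\ge1$, $\mu\in(0,1]$, $f\in\F_s$ and $\sigma\in[1/2,2]$,
\begin{align*}
\sup_{\theta\in\Theta_\eta}\E_{\theta,f,\sigma}|\hat\theta_n^*-\theta|^2&\le C\big(n^{-1}+\mu^{2s+4}\big),\\
\int_{\Theta_\eta}\E_{\theta,f,\sigma}|\hat\theta_n^*-\theta|^2\,d\theta&\le C\big(n^{-1}+\mu^{2s+d+3}\big)\qquad\text{if }s\ge0 .
\end{align*}
\item Fix $f\in\F_s$ and $\theta_0$ in the interior of $\Theta_\eta$. Assume of the errors only that $\E(\epsilon\mid X)=0$ and $\E\epsilon^2<\infty$. Put $\Sigma=\E[\dot g_{\theta_0}\dot g_{\theta_0}^\top]$. Then
$$\sqrt n\,(\hat\theta_n^*-\theta_0)\stackrel{d}{\to}N\big(0,\ \Sigma^{-1}\,\E[\epsilon^2\dot g_{\theta_0}\dot g_{\theta_0}^\top]\,\Sigma^{-1}\big),$$
which is the limit law of the LSE, in each of the following cases:
\begin{itemize}
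\item[(a)] $\mu_n=o(n^{-1/(2s+4)})$;
\item[(b)] $\mu_n=O(n^{-1/2})$;
\item[(c)] $s\ge0$, each $\mu_n$ is a power of $1/2$, $\mu_n=O(n^{-\nu})$ for some $\nu>1/(2s+d+3)$, and $\theta_0$ lies outside a Lebesgue null set depending on $f$.
\end{itemize}
\end{enumerate}
\end{theorem}

Part 1 matches Theorems~\ref{thm:worst} and~\ref{thm:average} up to constants, for every $K$ large enough to admit the loss $m^*$. For $s=-1$, part 2(b) and Theorem~\ref{thm:generic} leave no gap. Among the losses of that theorem, efficiency at every fixed distribution is attainable if and only if $\mu_n=O(n^{-1/2})$.

\subsection{Scope of the lower bounds}
\label{sec:scope}
The variance has to be unknown. The loss in Example~\ref{ex:known} has expectation $\E[u_\theta^2(g_\theta-g_{\theta_0})^2]$, which is at least $c|\theta-\theta_0|^2$ by Lemma~\ref{lem:growth}. Its minimizer is thus $\sqrt n$ consistent by Lemma~\ref{lem:peel}, uniformly over $\Theta_\eta\times\F_s$. On the other hand $D_{f_0,1}(\theta,\theta+e)=2\int u_\theta^2f_0\,dx$, so a constant multiple of this loss satisfies Assumption~\ref{as:loss} with $\mu=1$.

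The lower bounds concern criteria of the form \eqref{eq:Mest} for two planes. They do not cover ratios of sums, estimating equations, criteria with auxiliary parameters, or estimators that are corrected in a second step. They limit the smoothness of the loss, and make no claim about running times.

\appendix
\section{Proofs of Section~\ref{sec:lower}}
Subtracting from $m_\theta$ its value at a fixed parameter changes neither $\hat\theta_n$ nor \eqref{eq:D}. We may therefore assume $|m_\theta(x,y)|\le C(1+|y|)^K$. Put $\omega=\sigma^2/2$ and
$$R(\theta,x,t,\omega)=\E\,m_\theta(x,t+\sigma N),\qquad N\sim N(0,1).$$
Subscripts on $R$ denote partial derivatives, with $\theta$ and $t$ treated as separate variables. The function $R$ solves the heat equation $R_\omega=R_{tt}$. Also $\partial_t^kR=\sigma^{-k}\E[m_\theta(x,t+\sigma N)\,\mathrm{He}_k(N)]$, where the Hermite polynomial satisfies $\E\,\mathrm{He}_k(N)^2=k!$. By the Cauchy--Schwarz inequality, for $t$ in a bounded set,
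\begin{equation}\label{eq:Rbounds}
|\partial_t^kR|+|\partial_t^k\nabla_\theta R|\le C\,2^k\sqrt{k!},\qquad
|\nabla_\theta R_t(\theta,\cdot)-\nabla_\theta R_t(\theta',\cdot)|\le C\,\frac{|\theta-\theta'|}{\mu}.
\end{equation}

\subsection{Thin slabs and approximate potentials}
\label{app:setting}
All three theorems are proved by contradiction along a sequence, whose index we suppress. The following objects are \emph{fixed}:
\begin{itemize}
\item the constant $K$, and numbers $v_0$ and $\ell>0$ with $[v_0-3\ell,v_0+3\ell]\subset(-10,10)$;
\item a nondegenerate compact interval $\Omega\subset(1/8,2)$ of values of $\omega$;
\item a smooth function $\zeta\ge0$ with compact support in the interior of $\X$.
\end{itemize}
The following may \emph{vary} along the sequence:
\begin{itemize}
\item $n$, $\mu$, a loss satisfying (i) and (ii), and a number $h>0$ with $h/\mu\to0$;
\item slopes $(a,b)\in\A$, a closed interval $J\subset(-1,1)$ of length at most $\ell$ that contains $b^\top x$ for all $x$ in the support of $\zeta$, and a point $\tau^*\in J$.
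\end{itemize}
Constants $C$ never depend on the varying objects.

For $\lambda=(v,\tau,\omega)$ write $\theta_\lambda=(a,b,v,\tau)$ and $P_{\lambda,f}=P_{\theta_\lambda,f,\sigma}$. Let
$$Q=[v_0-3\ell,v_0+3\ell]\times J\times\Omega .$$
For an integrable $\phi$ and a function $H(\theta,x,t,\omega)$, put
$$\langle H\rangle_\phi(\lambda)=\int H\big(\theta_\lambda,x,g_{\theta_\lambda}(x),\omega\big)\,\phi(x)\,dx .$$
The gradient of $\lambda'\mapsto P_{\lambda',\phi}\,m_{\theta_\lambda}$ at $\lambda'=\lambda$ is the vector field
\begin{equation}\label{eq:Gamma}
\Gamma_\phi(\lambda)=\big(\langle R_t\rangle_\phi,\ -\langle R_t\sign u_\theta\rangle_\phi,\ \langle R_{tt}\rangle_\phi\big)(\lambda),
\end{equation}
which is linear in $\phi$.

Next we cut $\zeta$ into thin slabs. Take a smooth $\psi\ge0$, supported in the unit ball, with $\sum_{i\in\mathbb Z^d}\psi(x-i/\sqrt d)=1$. Put $x_i=hi/\sqrt d$ and $\psi_i(x)=\zeta(x)\psi((x-x_i)/h)$, and discard the indices for which $\psi_i\equiv0$. For $\gamma\in\R$ let
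$$I_\gamma=\{i:|b^\top x_i-\gamma|\le h/2\},\qquad\phi_\gamma=\frac1h\sum_{i\in I_\gamma}\psi_i .$$
The function $\phi_\gamma$ is supported in $\{|b^\top x-\gamma|\le3h/2\}$. The $\psi_i$ have bounded overlap and $|b|$ is bounded away from zero, so
\begin{equation}\label{eq:slabs}
\int\phi_\gamma\,d\gamma=\zeta,\qquad\int\phi_\gamma\,dx\le C,\qquad\|\phi_\gamma\|_{(s)}\le Ch^{-s-1},\qquad\#I_\gamma\le Ch^{1-d}.
\end{equation}
Finally let $Q_\gamma=\{\lambda\in Q:|\tau-\gamma|\ge2h\}$. The following condition says that $\Gamma_{\phi_\gamma}$ is nearly a gradient as long as the kink avoids the slab.

\medskip\noindent
\textbf{Condition (P).} \emph{There is a measurable $\beta:Q\to[0,\infty)$, and for each $\gamma$ a continuously differentiable function $V_\gamma$ on $Q_\gamma$, such that $|\nabla V_\gamma-\Gamma_{\phi_\gamma}|\le\beta$ on $Q_\gamma$. The function $\bar\beta(\tau)=\iint\beta(v,\tau,\omega)\,dv\,d\omega$ satisfies $\bar\beta(\tau^*)+\int_J\bar\beta=o(h)$.}

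\begin{lemma}\label{lem:flat}
Let $\theta^*=(a,b,v_0,\tau^*)$. Under Condition (P), $D_{\zeta,\sigma}(\theta^*,\theta^*+te)\to0$ for every fixed $t\in(0,\ell]$ and every fixed $\sigma$ with $\sigma^2/2\in\Omega$.
\end{lemma}
\begin{proof}
Let $J'=\{\gamma:[\gamma-3h,\gamma+3h]\subset J\setminus\{\tau^*\}\}$. By \eqref{eq:slabs},
\begin{equation}\label{eq:Jprime}
\Big\|\zeta-\int_{J'}\phi_\gamma\,d\gamma\Big\|_{L^1}\le Ch .
\end{equation}
Fix $\gamma\in J'$. Write $V=V_\gamma$ and, with the weight $\phi_\gamma$ in each bracket,
$$F_1=\langle R_t\rangle,\qquad F_2=\langle R_{tt}\rangle,\qquad w=\langle R_{tv}\rangle,\qquad z=\langle R_{t\tau}\rangle .$$
By \eqref{eq:Rbounds}, $w$ and $z$ are Lipschitz in $(v,\tau)$ on all of $Q$, with constant $C/\mu$. This is the only use of Assumption~\ref{as:loss}(ii).

The set $Q_\gamma$ has two components, indexed by $S=\sign(\gamma-\tau)$. On each of them $\sign u_\theta=S$ throughout the support of $\phi_\gamma$. There $\Gamma_{\phi_\gamma}=(F_1,-SF_1,F_2)$, and the chain rule and the heat equation give
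\begin{equation}\label{eq:chain}
w=\partial_vF_1-F_2,\qquad w+Sz=(\partial_v+S\partial_\tau)F_1,\qquad\langle R_{ttv}\rangle=\partial_vF_2-\partial_\omega F_1 .
\end{equation}
Let $\chi$ be a fixed smooth function with compact support in the interior of $[v_0-2\ell,v_0+2\ell]\times\Omega$. Constants may now depend on $\chi$. For a function $F$ and $p\in[0,\ell]$, put
$$F[\chi;p,\tau]=\iint\chi(v,\omega)\,F(v+p,\tau,\omega)\,dv\,d\omega .$$

\emph{Step 1: transport along level sets.} Suppose that $\tau$ and $\tau'$ belong to the component $S$, and that $p'-p=S(\tau'-\tau)$. We claim that for $F\in\{V,F_1,F_2,w\}$,
\begin{equation}\label{eq:transport}
\big|F[\chi;p,\tau]-F[\chi;p',\tau']\big|\le C\Big(\bar\beta(\tau)+\bar\beta(\tau')+\int_J\bar\beta\Big).
\end{equation}
The field $\Gamma_{\phi_\gamma}$ is orthogonal to $(S,1,0)$. Hence the derivative of $V$ in that direction is at most $2\beta$ in absolute value. This proves \eqref{eq:transport} for $F=V$ and every test function. Integration by parts gives
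\begin{equation}\label{eq:parts}
\begin{aligned}
F_1[\chi;p,\tau]&=-V[\partial_v\chi;p,\tau]+O(\bar\beta(\tau)),\\
F_2[\chi;p,\tau]&=-V[\partial_\omega\chi;p,\tau]+O(\bar\beta(\tau)),
\end{aligned}
\end{equation}
which proves it for $F_1$ and $F_2$. It follows for $w$ because $w[\chi;\cdot]=-F_1[\partial_v\chi;\cdot]-F_2[\chi;\cdot]$ by \eqref{eq:chain}.

\emph{Step 2: the corner.} Let $p=|\gamma-\tau^*|\in(3h,\ell]$ and
$$\mathcal E(\gamma)=\frac h\mu+\frac1h\Big(\bar\beta(\tau^*)+\int_J\bar\beta+\sum_{i\in\{\pm2,\pm3\}}\bar\beta(\gamma+ih)\Big).$$
Condition (P) gives $\int_{J'}\mathcal E\,d\gamma\to0$. For either sign $S$, consider the path $y\mapsto(p-y,\gamma-Sy)$. For $y\ge2h$ it runs in the component $S$, in the direction used in Step~1. By \eqref{eq:chain},
$$\int_{2h}^{3h}(w+Sz)[\chi;p-y,\gamma-Sy]\,dy=F_1[\chi;p-2h,\gamma-2Sh]-F_1[\chi;p-3h,\gamma-3Sh].$$
The right side is bounded by \eqref{eq:transport}. The integrand on the left differs from $(w+Sz)[\chi;p,\gamma]$ by $O(h/\mu)$. Therefore $|(w+Sz)[\chi;p,\gamma]|\le C\mathcal E(\gamma)$ for both signs $S$, and adding the two cases gives
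$$|w[\chi;p,\gamma]|\le C\mathcal E(\gamma).$$
Now take $S=\sign(\gamma-\tau^*)$, so that the path reaches $(0,\tau^*)$ at $y=p$. Use the Lipschitz bound from $y=0$ to $y=2h$, and \eqref{eq:transport} from $y=2h$ to $y=p$. This gives $|w[\chi;0,\tau^*]|\le C\mathcal E(\gamma)$. In addition, by the last identity in \eqref{eq:chain} and by \eqref{eq:parts},
$$\langle R_{ttv}\rangle[\chi;0,\tau^*]=-F_2[\partial_v\chi;0,\tau^*]+F_1[\partial_\omega\chi;0,\tau^*]=O(\bar\beta(\tau^*)).$$

\emph{Step 3: all higher derivatives.} Put $H_k(v,\omega)=\langle\partial_t^kR_v\rangle_\zeta(v,\tau^*,\omega)$. Integrate the last two bounds over $\gamma\in J'$ and use \eqref{eq:Jprime}. This shows that $H_1\to0$ and $H_2\to0$ in the sense of distributions. The heat equation gives $H_{k+2}=\partial_\omega H_k$, so the same holds for every $k\ge1$.

By \eqref{eq:Rbounds}, $|H_k|\le C2^k\sqrt{k!}$, and in particular each $H_k$ is Lipschitz in $\omega$ uniformly along the sequence. It follows that $\int\chi_0(v)H_k(v,\omega)\,dv\to0$ for every fixed $\omega\in\Omega$ and every bounded $\chi_0$ supported in $[v_0,v_0+\ell]$. Finally, by \eqref{eq:D} and a Taylor expansion of $R_{tv}$ in its argument $t$,
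$$D_{\zeta,\sigma}(\theta^*,\theta^*+te)=-\sum_{k\ge0}\int_{v_0}^{v_0+t}\!\!\int_{v_0}^{v_0+t}\frac{(v'-v)^k}{k!}\,H_{k+1}(v,\omega)\,dv'\,dv .$$
Every term tends to zero, and the $k$th term is at most $C^{k+1}\sqrt{(k+1)!}/k!$ in absolute value. Dominated convergence completes the proof.
\end{proof}

\subsection{Potentials from accuracy in probability}

\begin{lemma}\label{lem:potprob}
In the setting of Section~\ref{app:setting}, fix a density $f_1$ on $\X$ and $\kappa\in(0,1]$. Put
$$\pi=\kappa h^{s+1},\qquad f_{1,\gamma}=\frac{f_1+\pi\phi_\gamma}{1+\pi\int\phi_\gamma\,dx}.$$
Let $n^{-1/2}\le r=o(h^{s+2})$. Suppose that for all $\lambda$ within distance $r$ of $Q$ we have $\theta_\lambda\in\Theta$, and $\P_{\lambda,f}(|\hat\theta_n-\theta_\lambda|\le r)\ge1/2$ for $f=f_1$ and for every $f=f_{1,\gamma}$. Then Condition (P) holds.
\end{lemma}
\begin{proof}
For each of these designs define the continuous function
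$$U_f(\lambda)=\min\{P_{\lambda,f}\,m_\theta:\ \theta\in\Theta,\ |\theta-\theta_\lambda|\le r\}.$$
By \eqref{eq:maximal} below and $n^{-1/2}\le r$, with probability at least $3/4$,
$$\sup_{|\theta-\theta_\lambda|\le2r}|(\P_n-P_{\lambda,f})(m_\theta-m_{\theta_\lambda})|\le Cr^2 .$$
Some sample satisfies both this bound and $|\hat\theta_n-\theta_\lambda|\le r$. Since $\hat\theta_n$ minimizes the empirical criterion, we obtain the deterministic inequality
\begin{equation}\label{eq:nearmin}
U_f(\lambda)\le P_{\lambda,f}\,m_\theta+Cr^2\qquad\text{whenever }|\theta-\theta_\lambda|\le2r .
\end{equation}
Let $\lambda\in Q$ and $|\lambda'-\lambda|\le r$, and let $\theta$ and $\theta'$ attain $U_f(\lambda)$ and $U_f(\lambda')$. Applying \eqref{eq:nearmin} at both points gives
$$(P_{\lambda',f}-P_{\lambda,f})m_{\theta'}-Cr^2\ \le\ U_f(\lambda')-U_f(\lambda)\ \le\ (P_{\lambda',f}-P_{\lambda,f})m_\theta+Cr^2 .$$
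By the first bound in \eqref{eq:Rbounds}, replacing $\theta$ or $\theta'$ by $\theta_\lambda$ changes the outer expressions by $O(r^2)$. Hence
$$U_f(\lambda')-U_f(\lambda)=(P_{\lambda',f}-P_{\lambda,f})m_{\theta_\lambda}+O(r^2).$$

The main term is linear in $f$. Put $U=\pi^{-1}\{(1+\pi\int\phi_\gamma\,dx)U_{f_{1,\gamma}}-U_{f_1}\}$. Eventually $r\le h/2$, so for $\lambda\in Q_\gamma$ the kink does not enter the slab between $\lambda$ and $\lambda'$. A Taylor expansion of $R$ in $(t,\omega)$ then yields
$$U(\lambda')-U(\lambda)=\Gamma_{\phi_\gamma}(\lambda)^\top(\lambda'-\lambda)+O(r^2/\pi).$$
Let $V_\gamma$ be the convolution of $U$ with a standard mollifier of radius $r$. The gradient of the mollifier has $L^1$ norm $C/r$, so $|\nabla V_\gamma-\Gamma_{\phi_\gamma}|\le Cr/\pi$ on $Q_\gamma$. Since $r/\pi=o(h)$, we can take $\beta=Cr/\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
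By (i), $|D_{\phi,1}(\theta,\theta+e)|\le C\|\phi\|_{L^1}$ with $C$ depending only on $K$ and $\A$. Choose $\zeta$ so close to $f_0$ in $L^1$ that (iii) implies
\begin{equation}\label{eq:norm}
D_{\zeta,1}(\theta,\theta+e)\ge1/2\qquad\text{whenever }v=0,\ |\tau|\le|b|/2 .
\end{equation}
Choose $\eta\le1/4$ such that $\zeta$ is supported in $\{|x|\le1-2\eta\}$. Take
\begin{equation}\label{eq:choices}
v_0=0,\qquad\ell=2,\qquad\Omega=[1/4,1],\qquad J=\{\tau:|\tau|\le(1-2\eta)|b|\}.
\end{equation}

If the theorem fails, there is a sequence along which $|\hat\theta_n-\theta|\le r_0$ with probability greater than $3/4$ for all $(\theta,f,\sigma)$, where $r_0=o(n^{-1/2}+\mu^{s+2})$. For $\sigma=1$, the laws of the sample under $\theta$ and $\theta+n^{-1/2}e$ are at total variation distance at most $1/2$, by Pinsker's inequality. Hence $r_0\ge n^{-1/2}/2$. It follows that $n^{-1/2}=o(\mu^{s+2})$, and that $r=2r_0$ satisfies $n^{-1/2}\le r=o(\mu^{s+2})$.

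Let $h$ be the geometric mean of $r^{1/(s+2)}$ and $\mu$, so that $h=o(\mu)$ and $r=o(h^{s+2})$. Take any $(a,b)\in\A$, $\tau^*=0$ and $f_1=f_0$. By \eqref{eq:slabs}, all $f_{1,\gamma}$ lie in $\F_s$ if $\kappa$ is small. Lemmas~\ref{lem:potprob} and~\ref{lem:flat} now contradict \eqref{eq:norm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
For integers $M\ge1$, let $E_M$ be the set of triples such that $\P_{\theta,f,\sigma}(\sqrt n|\hat\theta_n-\theta|\le M)\ge1/2$ for all $n$. Every triple at which $\hat\theta_n$ is $\sqrt n$ consistent lies in some $E_M$. For fixed $n$ the law of the sample is continuous in total variation, so $E_M$ is closed. It suffices to show that $E_M$ has empty interior.

Suppose not. Then $E_M$ contains a neighborhood of a triple $(\theta^*,f_1,\sigma^*)$. After a small displacement we may assume that $\theta^*=(a,b,v_0,\tau^*)$ is interior to $\Theta_\eta$, that $\sigma^*\in(1/2,2)$, and that $f_1=(1-t)f+tf_0$ with $f\in\F_s$ and $t\in(0,1)$. Then $f_1\ge(1+t)f_0/2$ and $\|f_1-f_0\|_{(s)}\le1-t$.

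Choose $\ell$ small, and short intervals $J$ and $\Omega$ centered at $\tau^*$ and $\sigma^{*2}/2$. Let $\zeta$ be a smooth density, supported in the interior of $\X\cap\{b^\top x\in J\}$, with mass on both sides of the kink of $\theta^*$. Pass to a subsequence on which $\sqrt n\mu_n^{s+2}\to\infty$. Put $r=M/\sqrt n$ and choose $h$ as in the previous proof. For small $\kappa$, all $f_{1,\gamma}$ lie in $\F_s$ and in the given neighborhood of $f_1$. Lemmas~\ref{lem:potprob} and~\ref{lem:flat} give $D_{\zeta,\sigma^*}(\theta^*,\theta^*+\ell e)\to0$ along the subsequence, contrary to the hypothesis.
\end{proof}

\subsection{Potentials from accuracy in mean square}

\begin{lemma}\label{lem:envelope}
Fix $(a,b)\in\A$ and a density $f$ on $\X$. The function $W_f(\lambda)=\E_{\lambda,f}\min_{\theta\in\Theta}\P_nm_\theta$ is continuously differentiable, and for every $n$,
$$|\nabla W_f(\lambda)-\Gamma_f(\lambda)|\le C\,\big(\E_{\lambda,f}|\hat\theta_n-\theta_\lambda|^2\big)^{1/2},$$
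where $C$ depends only on $K$ and $\A$.
\end{lemma}
\begin{proof}
Let $Z_i=(X_i,Y_i)$ and $T=\min_\theta\sum_im_\theta(Z_i)$. Let $\dot l(Z)$ be the score of one observation with respect to $\lambda$. It exists off the kink, which is a null set, and it has mean zero and bounded moments of every order. By dominated convergence, $W_f$ is continuously differentiable. Since $T$ is symmetric in the observations, $\nabla W_f=\E[\dot l(Z_1)T]$.

Replace $Z_1$ by an independent copy $Z_1'$, and call the new minimum $T'$ and the new minimizer $\hat\theta_n'$. Since $T'$ and $Z_1'$ are independent of $Z_1$,
$$\nabla W_f-\Gamma_f=\E\Big[\dot l(Z_1)\big\{T-T'-m_{\theta_\lambda}(Z_1)+m_{\theta_\lambda}(Z_1')\big\}\Big].$$
Evaluating each criterion at the minimizer of the other shows that
$$m_{\hat\theta_n}(Z_1)-m_{\hat\theta_n}(Z_1')\le T-T'\le m_{\hat\theta'_n}(Z_1)-m_{\hat\theta_n'}(Z_1').$$
By (i), the expression in braces is therefore bounded in absolute value by
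$$K\big\{(1+|Y_1|)^K+(1+|Y_1'|)^K\big\}\big(|\hat\theta_n-\theta_\lambda|+|\hat\theta_n'-\theta_\lambda|\big).$$
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:average}]
Choose $\zeta$ and $\eta$ as in the proof of Theorem~\ref{thm:worst}, and use \eqref{eq:choices}. Let $r^2$ be the supremum in the statement. By the total variation bound in that proof, the mean squared errors at $\theta$ and $\theta+n^{-1/2}e$ add up to at least $c/n$. Integrating gives $r^2\ge c/n$. It remains to exclude a sequence along which $r=o(\mu^{s+(d+3)/2})$. Given one, choose $h$ with $h=o(\mu)$ and $r=o(h^{s+(d+3)/2})$.

Let $\xi_i$ be independent uniform signs. Define the random design
$$f_\xi=\frac1{N_\xi}\Big(f_0+\kappa h^s\sum_i\xi_i\psi_i\Big),$$
where $N_\xi$ is the normalizing constant. Note that $f_\xi$ does not depend on the slopes. The density $f_0$ is bounded below on the support of $\zeta$, and $\|h^s\sum_i\xi_i\psi_i\|_{(s)}\le C$. So for a small fixed $\kappa$ we always have $f_\xi\in\F_s$ and $N_\xi\le2$. Put
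$$\varrho(\theta,\omega)^2=\E_\xi\,\E_{\theta,f_\xi,\sigma}|\hat\theta_n-\theta|^2 .$$
The integral of $\varrho$ over $\Theta_\eta\times\Omega$ is at most $Cr$. By Fubini's theorem we can choose first $(a,b)\in\A$ and then $\tau^*$ with $|\tau^*|\le|b|/2$ such that
\begin{equation}\label{eq:slice}
\int_Q\varrho(\theta_\lambda,\omega)\,d\lambda+\int_\Omega\int_{-6}^{6}\varrho\big((a,b,v,\tau^*),\omega\big)\,dv\,d\omega\le Cr .
\end{equation}

For these slopes let $A_\gamma=\kappa^{-1}h^{-s-1}N_\xi\sum_{i\in I_\gamma}\xi_i$. Then $\E_\xi[A_\gamma f_\xi]=\phi_\gamma$, and $\E_\xi A_\gamma^2\le Ch^{-2s-d-1}$ by \eqref{eq:slabs}. Put $V_\gamma=\E_\xi[A_\gamma W_{f_\xi}]$. By the linearity of \eqref{eq:Gamma}, Lemma~\ref{lem:envelope} and the Cauchy--Schwarz inequality,
$$|\nabla V_\gamma-\Gamma_{\phi_\gamma}|=\big|\E_\xi\big[A_\gamma(\nabla W_{f_\xi}-\Gamma_{f_\xi})\big]\big|\le Ch^{-s-(d+1)/2}\varrho=:\beta .$$
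By \eqref{eq:slice} and the choice of $h$, Condition (P) holds. Lemma~\ref{lem:flat} then contradicts \eqref{eq:norm}.
\end{proof}

\section{Proofs of Section~\ref{sec:upper}}
Write $\G_n=\sqrt n(\P_n-P)$. We use the following standard consequence of \citet[Theorem~2.14.1]{vdVW}. If $|m_\theta-m_{\theta'}|\le\Lambda|\theta-\theta'|$ for a function $\Lambda(x,y)$ and all $\theta,\theta'\in\Theta$ within distance $t$ of $\theta_0$, then for $k\ge2$,
\begin{equation}\label{eq:maximal}
\E\sup_{|\theta-\theta_0|\le t}|\G_n(m_\theta-m_{\theta_0})|^k\le C_{k,d}\,t^k\,P\Lambda^k .
\end{equation}

\begin{lemma}\label{lem:expansion}
Let $P$ be the law of $(X,Y)$ in \eqref{eq:model} with parameter $\theta_0$, design density $f$, $\E(\epsilon\mid X)=0$ and $\E\epsilon^2<\infty$. For $\theta\in\Theta$ put $\delta=\theta-\theta_0$ and $\Delta=g_\theta-g_{\theta_0}$. Then
\begin{align}
\big|P(m^*_\theta-m^*_{\theta_0})-P\Delta^2\big|&\le C\mu|\delta|,\label{eq:crude}\\
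\big|P(m^*_\theta-m^*_{\theta_0})-P\Delta^2-B_\mu(\theta_0,f)^\top\delta\big|&\le C\big\{\sqrt\mu+P(|u_{\theta_0}|\le3\sqrt\mu)\big\}|\delta|^2,\label{eq:fine}
\end{align}
where $C$ depends only on $q$.
\end{lemma}
\begin{proof}
Put $\Delta_j=g_\theta^{2^j\mu}-g_{\theta_0}^{2^j\mu}$ and $e_j=g_{\theta_0}^{2^j\mu}-g_{\theta_0}$. Then
$$P(m^*_\theta-m^*_{\theta_0})=\sum_j\alpha_jP(\Delta_j^2+2e_j\Delta_j).$$
We have $|e_j|+|\Delta_j-\Delta|\le C\mu$ and $|\Delta_j|+|\Delta|\le C|\delta|$. This gives \eqref{eq:crude} and $|B_\mu|\le C\mu$, and hence \eqref{eq:fine} when $|\delta|\ge\sqrt\mu$.

Now let $|\delta|<\sqrt\mu$. The quantity to be bounded in \eqref{eq:fine} is the expectation of
$$\sum_j\alpha_j\Big\{\Delta_j^2-\Delta^2+2e_j\big(\Delta_j-\delta^\top\nabla g_{\theta_0}^{2^j\mu}\big)\Big\}.$$
This is $O(|\delta|^2)$ everywhere, because $\nabla^2g^{2^j\mu}_\theta=O(1/\mu)$. Where $|u_{\theta_0}|>3\sqrt\mu$, we have $|u|\ge\sqrt\mu$ on the whole segment from $\theta_0$ to $\theta$. On that segment both $\nabla g^{2^j\mu}-\dot g$ and $\mu\nabla^2g^{2^j\mu}$ are $O(e^{-c/\sqrt\mu})$. The expression is then $O(\sqrt\mu\,|\delta|^2)$.
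\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Part 1.} Since $\Theta$ is bounded, it suffices to treat $\mu$ below a small constant. By Lemma~\ref{lem:growth}, $P\Delta^2\ge c|\delta|^2$. If $s=-1$, apply Lemma~\ref{lem:peel} with $k=3$ to \eqref{eq:crude}. If $s>-1$, H\"older's inequality shows that $P(|u_{\theta_0}|\le3\sqrt\mu)\to0$ as $\mu\to0$, uniformly in $\theta_0$ and $f\in\F_s$. So \eqref{eq:fine} gives
\begin{equation}\label{eq:quad}
P(m^*_\theta-m^*_{\theta_0})\ge\tfrac c2|\delta|^2-|B_\mu(\theta_0,f)|\,|\delta| .
\end{equation}
By Lemma~\ref{lem:peel}, the mean squared error is at most $C(n^{-1}+|B_\mu(\theta_0,f)|^2)$. Both bounds now follow from Lemma~\ref{lem:bias}.

\emph{Part 2.} In all three cases $\mu_n\to0$ and $\sqrt nB_{\mu_n}(\theta_0,f)\to0$. For (a) and (b) this is immediate from Lemma~\ref{lem:bias}. For (c), that lemma shows that $\sum_{i\ge1}i^{-2}2^{i(2s+d+3)}|B_{2^{-i}}(\theta,f)|^2$ is integrable over $\Theta$. The sum is thus finite for almost every $\theta$, which suffices.

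For a fixed density the factor in braces in \eqref{eq:fine} tends to zero, so \eqref{eq:quad} holds for large $n$. By Lemma~\ref{lem:peel} with $k=2$, the sequence $\hat t_n=\sqrt n(\hat\theta^*_n-\theta_0)$ is tight. For every $M$, the envelope
$$\sup_{|\theta-\theta_0|\le M/\sqrt n}|\nabla m^*_\theta+2\epsilon\dot g_{\theta_0}|$$
tends to zero off the kink and is at most $C(1+|\epsilon|)$. It therefore tends to zero in $L^2(P)$. Apply \eqref{eq:maximal} to $m^*_\theta+2\epsilon\,\theta^\top\dot g_{\theta_0}$, and use \eqref{eq:fine} together with $P\Delta^2=\delta^\top\Sigma\delta+o(|\delta|^2)$. Uniformly in $|t|\le M$ we get
$$n\P_n\big(m^*_{\theta_0+t/\sqrt n}-m^*_{\theta_0}\big)=t^\top\Sigma t-2t^\top\G_n(\epsilon\dot g_{\theta_0})+o_P(1).$$
The matrix $\Sigma$ is positive definite by Lemma~\ref{lem:growth}. Comparing the values at $\hat t_n$ and at $\Sigma^{-1}\G_n(\epsilon\dot g_{\theta_0})$ shows that these two points differ by $o_P(1)$. The central limit theorem gives the result.
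\end{proof}

\subsection{Additional lemmas}

\begin{lemma}\label{lem:growth}
There is $c>0$ such that for all $\theta_0\in\Theta_\eta$, $\theta\in\Theta$ and $f\in\F_s$,
$$4\int(g_\theta-g_{\theta_0})^2f\,dx\ \ge\ \int u_\theta^2\,(g_\theta-g_{\theta_0})^2f\,dx\ \ge\ c\,|\theta-\theta_0|^2 .$$
\end{lemma}
\begin{proof}
The first inequality holds because $|u_\theta|\le2$. For the second it suffices to take $f=f_0$. If it fails, there are convergent sequences $\theta\to\bar\theta$ and $\theta_0\to\bar\theta_0\in\Theta_\eta$, with $(\theta-\theta_0)/|\theta-\theta_0|\to t$, along which the integral is $o(|\theta-\theta_0|^2)$. Since $u_{\bar\theta}\ne0$ almost everywhere, $g_{\bar\theta}=g_{\bar\theta_0}$ on $\X$. The two parameters therefore describe the same pair of planes. The order is the same too, because $\A$ is convex and avoids $b=0$. So $\bar\theta=\bar\theta_0$. By dominated convergence, $t^\top\dot g_{\bar\theta}=0$ almost everywhere on $\X$. Both sides of the kink contain open sets, so $t=0$, which contradicts $|t|=1$.
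\end{proof}

\begin{lemma}\label{lem:peel}
Suppose that $|m_\theta-m_{\theta'}|\le\Lambda|\theta-\theta'|$ on $\Theta$, with $P\Lambda^k\le C_0$ for some $k\ge2$. Suppose also that $P(m_\theta-m_{\theta_0})\ge c|\theta-\theta_0|^2-B|\theta-\theta_0|$ on $\Theta$, where $c>0$ and $B\ge0$. Then
$$\P(|\hat\theta_n-\theta_0|>t)\le C(\sqrt n\,t)^{-k}\qquad\text{for }t>2B/c,$$
where $C$ depends only on $c,C_0,k,d$. If $k=3$, then $\E|\hat\theta_n-\theta_0|^2\le C(n^{-1}+B^2)$.
\end{lemma}
\begin{proof}
If $t<|\hat\theta_n-\theta_0|\le2t$, then $\sup_{|\theta-\theta_0|\le2t}|\G_n(m_\theta-m_{\theta_0})|\ge c\sqrt n\,t^2/2$. By \eqref{eq:maximal} this has probability at most $C(\sqrt n\,t)^{-k}$. Summing over $t,2t,4t,\dots$ gives the tail bound, and integrating it gives the second claim.
\end{proof}

\end{document}
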